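# A Short Proof that Equal Spacing Cannot Increase the Dip

Claude

*Autonomous unpublished manuscript*

## Abstract

The dip measures the distance from an empirical distribution to the distributions with unimodal density. Hofmeyr, Pavlidis and Eckley showed that the dip of a sample of distinct points cannot increase when the points in each of several disjoint intervals are spaced equally between their minimum and maximum. We give a short, self-contained proof. Written in terms of ranks, the error of a suitable unimodal fit is convex on each interval, so only the first and last ranks matter. The same argument allows tied observations, and weights which are constant within each interval.

## 1 Introduction

Deciding whether a univariate sample has more than one mode is a basic step in divisive clustering. The *dip* (Hartigan and Hartigan, 1985) is a standard statistic for this purpose, but it is computed from the whole sample, which in a data stream cannot be stored. Hofmeyr et al. (2016) therefore retain only a few intervals and the number of observations in each, and treat those observations as equally spaced. Their main theoretical result, Lemma 2 of that paper, states that for a sample of distinct points this never increases the dip. At a fixed threshold, the compression thus creates no new rejections of unimodality.

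In this article we derive that result from two elementary facts: (i) the distance from an empirical distribution function to a continuous one is a maximum over the ranks of the sample; and (ii) averaging a unimodal density over intervals leaves it unimodal. Each is proved here in one paragraph, and the result follows in one more. No property of the dip is used other than its definition.

Section 2 reviews earlier work and Section 3 sets out the problem. Section 4 states the result and explains the argument, which Section 5 compares with the original. Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

The closest work is that of Hofmeyr et al. (2016), whose proof is the only earlier one known to us. They replace a unimodal distribution function by its chord across an interval, and bound the resulting error by its behaviour at the endpoints. Both ideas are theirs, and we use them. Our contribution is the shorter argument by which they are carried out.

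The rank formula in (i) is the textbook expression for the Kolmogorov–Smirnov statistic (Durbin, 1973). The averaging in (ii) is familiar from histogram approximation of monotone densities (Birgé, 1987). Daskalakis et al. (2013) call it *flattening*, and note that it preserves monotonicity. Its preservation of unimodality is an elementary instance of the variation diminishing principle (Karlin, 1968). We claim neither fact as new.

Piecewise linear fits within a band around the empirical distribution function also underlie the taut string method (Davies and Kovac, 2004), which produces an optimal fit. Our proof does not need one.

## 3 Problem Description

Let $\mathcal{X}$ be a sample $x_1\le\dots\le x_n$ with positive weights $w_1,\dots,w_n$ summing to one. Write $W_i=w_1+\dots+w_i$ and $W_0=0$, and let

$$F_{\mathcal X}(x)=\sum_{i=1}^n w_i\,\mathbb{I}[x_i\le x].$$

An unweighted sample has $w_i=1/n$.

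**Dip** A density is *unimodal* if, for some $m\in\mathbb{R}$, it is non-decreasing on $(-\infty,m)$ and non-increasing on $(m,\infty)$. Let $\mathcal U$ be the class of distribution functions having such a density. The *dip* of a distribution function $F$ is

$$\mathrm{Dip}(F)=\inf_{U\in\mathcal U}\|F-U\|_\infty .$$

This is the class used by Hofmeyr et al. (2016). We do not need to know whether the infimum is attained.

Now let $I_1<\dots<I_k$ be disjoint compact intervals whose union contains $\mathcal X$. The ranks of the points in one interval form a run $p,\dots,q$, which we call a *block*. We discard intervals containing no points, and shrink each of the others to $[x_p,x_q]$. This has no effect on the following definition.

**Respaced Sample** On each block $p,\dots,q$ put

$$y_i=x_p+\frac{i-p}{q-p}\,(x_q-x_p),$$

with $y_p=x_p$ if $p=q$. The *respaced sample* is $y_1\le\dots\le y_n$, with the same weights $w_i$. Its distribution function is denoted by $\tilde F$.

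For distinct, equally weighted points, $\tilde F$ is exactly the approximation by *uniform sets* of Hofmeyr et al. (2016).

## 4 Methodology

### 4.1 Bounding the Dip

**Theorem 1** *Let $\mathcal X$ be a finite univariate sample, possibly with ties, covered by disjoint compact intervals $I_1<\dots<I_k$. If the weights are constant on each block, then*

$$\mathrm{Dip}(\tilde F)\le \mathrm{Dip}(F_{\mathcal X}).$$

Lemma 2 of Hofmeyr et al. (2016) is the case of distinct points and equal weights.

### 4.2 Measuring Error by Rank

Define the error of a value $z$ at rank $i$ by

$$e_i(z)=\max\{W_i-z,\ z-W_{i-1}\}.$$

For an unweighted sample this is $\frac{1}{2n}+\left|z-\frac{2i-1}{2n}\right|$. The distance from $F_{\mathcal X}$ to a continuous distribution function $U$ is the largest of the numbers $e_i(U(x_i))$.

The functions $e_i$ depend only on the weights, so they are the same for both samples. If a fit is affine on an interval, then its values at equally spaced points are affine in the rank, and its error is convex in the rank. The error is therefore largest at an end of the block, where the two samples agree. This also identifies exactly what the compression discards.

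**Corollary 2** *Under the assumptions of Theorem 1, let $E$ be the set of first and last ranks of the blocks. Then*

$$\mathrm{Dip}(\tilde F)=\inf_{U\in\mathcal U}\ \max_{i\in E}\ e_i(U(x_i)).$$

The dip of $F_{\mathcal X}$ is the same expression with all $n$ ranks in place of $E$.

### 4.3 Allowing an Atom at the Mode

Hartigan and Hartigan (1985) use the larger class of distribution functions which are convex to the left of some point and concave to its right, possibly with a jump there. Zobel and Munk (2026) discuss the relation between these notions of unimodality. The following is not used in proving Theorem 1, but shows that the original lemma holds under either convention.

**Proposition 3** *For an unweighted sample of $n\ge2$ distinct points, the two classes give the same dip.*

The respaced version of such a sample is again of this kind, and for $n=1$ respacing changes nothing.

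## 5 Comparison with the Original Proof

The proof of Hofmeyr et al. (2016) has four stages. It describes a continuous closest unimodal distribution function through properties of the dip algorithm. It then introduces *step linear* functions, and bounds their distance from a line by upper limits at the endpoints of an interval. Next it treats one interval by contradiction, using distinctness of the points to find neighbourhoods of the endpoints on which the two empirical distribution functions agree. Finally it iterates over the intervals.

In our proof the first stage is absent, because we begin with an arbitrary $U\in\mathcal U$. The second and third are replaced by the rank formula and the fact that an affine function is largest at an endpoint. The fourth is absent, because all blocks are treated together.

The shorter argument also supplies two things which the original states without separate proof. One is that inserting a chord preserves unimodality, including when the interval contains the mode. The other is the weighted version of the result.

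## 6 Conclusions

We gave an elementary proof that equal spacing within disjoint intervals cannot increase the dip. Respacing simply deletes the interior ranks of each block from the minimax problem which defines the statistic. Ties are allowed, as are weights which are constant on each block. We make no claim for weights which vary within a block.

## Appendix A. Proofs

We establish the two facts from Section 1, and then combine them.

**Proposition 4** *For any weighted sample $x_1\le\dots\le x_n$ and any continuous distribution function $U$,*

$$\|F_{\mathcal X}-U\|_\infty=\max_{1\le i\le n}e_i(U(x_i)).$$

**Proof** Since $F_{\mathcal X}(x_i)\ge W_i$, $F_{\mathcal X}(x_i-)\le W_{i-1}$ and $U$ is continuous, the left side is at least the right side. Conversely, suppose that exactly $i$ sample points are at most $x$, so that $F_{\mathcal X}(x)=W_i$. By monotonicity of $U$,

$$W_i-U(x)\le W_i-U(x_i),\qquad U(x)-W_i\le U(x_{i+1})-W_i .$$

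These bounds are at most $e_i(U(x_i))$ and $e_{i+1}(U(x_{i+1}))$ respectively. If $i=0$ in the first inequality, or $i=n$ in the second, use the bound $0$ instead, which suffices because $e_j\ge w_j/2>0$ for every $j$. $\square$

For the second fact we use the standard description of unimodality as quasi-concavity. A density is unimodal if and only if it has a version $u$, with values in $[0,\infty]$, such that

$$u(s)\ge\min\{u(r),u(t)\}\qquad\text{whenever } r<s<t. \tag{1}$$

Indeed, a unimodal density satisfies (1) once $u(m)$ is set to the larger of its one-sided limits. Conversely, under (1) the set of $s$ with $u(s)<u(t)$ for some $t>s$ is a left half-line on which $u$ is non-decreasing, and $u$ is non-increasing on its complement. Neither set is empty, as no density is monotone on all of $\mathbb R$.

**Proposition 5** *Let $U\in\mathcal U$, and let $V$ be obtained by replacing $U$ with its chord on each of finitely many disjoint compact intervals. Then $V\in\mathcal U$.*

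**Proof** Partition $\mathbb R$ into *cells*, namely the given intervals and the single points outside them. Let $u$ be a density of $U$ satisfying (1). Then $V$ has the density $v$ which on each cell equals the mean of $u$ over that cell, the mean over a single point being the value there. We check (1) for $v$. Take $r<s<t$. If $s$ shares a cell with $r$ or $t$, the inequality is immediate. Otherwise, since a function is somewhere at least its mean, there are points $r'$ and $t'$ in the cells of $r$ and $t$ with $u(r')\ge v(r)$ and $u(t')\ge v(t)$. The whole cell of $s$ lies between $r'$ and $t'$, so (1) gives $u\ge\min\{v(r),v(t)\}$ throughout that cell. The same bound holds for the mean $v(s)$. $\square$

**Proof of Theorem 1.** Take any $U\in\mathcal U$, and replace it with its chord on each interval $[x_p,x_q]$ to obtain $V$. By Proposition 5, $V\in\mathcal U$. On a block $p,\dots,q$ the points $y_i$ are equally spaced and the weights are equal, so $V(y_i)$, $W_i$ and $W_{i-1}$ are all affine in $i$. Hence $e_i(V(y_i))$, a maximum of two affine functions of $i$, is largest at $i=p$ or $i=q$. At these two ranks $V(y_i)=U(x_i)$. With $E$ the set of first and last ranks of the blocks, Proposition 4 applied to each sample gives

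$$\mathrm{Dip}(\tilde F)\ \le\ \|\tilde F-V\|_\infty\ =\ \max_{i\in E}e_i(U(x_i))\ \le\ \|F_{\mathcal X}-U\|_\infty. \tag{2}$$

Taking the infimum over $U$ proves the theorem. $\square$

The proof of the main result is complete. It remains to verify the two supplementary statements.

**Proof of Corollary 2.** The inequality $\le$ follows from (2). For the reverse, $y_i=x_i$ when $i\in E$, so Proposition 4 gives $\|\tilde F-U\|_\infty\ge\max_{i\in E}e_i(U(x_i))$ for every $U\in\mathcal U$. $\square$

**Proof of Proposition 3.** Write $F=F_{\mathcal X}$. Let $U$ be a distribution function which is convex on $(-\infty,m)$ and concave on $(m,\infty)$, and put $d=\|F-U\|_\infty$. It suffices to find a member of $\mathcal U$ within distance $d$ of $F$.

Some sample point differs from $m$. There $U$ is continuous while $F$ jumps by $1/n$, so $2d\ge 1/n$. The interval $[F(m)-d,\ F(m-)+d]$ is therefore non-empty. It meets $[U(m-),U(m)]$, because $F(m)-d\le U(m)$ and $U(m-)\le F(m-)+d$. Let $c$ belong to both intervals.

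Choose $\epsilon>0$ so that $[m-\epsilon,m+\epsilon]$ contains no sample point except possibly $m$. On this interval replace $U$ by the broken line taking the values $U(m-\epsilon)$, $c$ and $U(m+\epsilon)$ at $m-\epsilon$, $m$ and $m+\epsilon$. The new distribution function is continuous. It is convex to the left of $m$ since $c\ge U(m-)$, and concave to the right since $c\le U(m)$. Hence it belongs to $\mathcal U$. On $[m-\epsilon,m)$ its values lie between $U(m-\epsilon)$ and $c$, and so within $d$ of $F=F(m-)$. On $[m,m+\epsilon]$ they lie between $c$ and $U(m+\epsilon)$, and so within $d$ of $F=F(m)$. Elsewhere it equals $U$. $\square$
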